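\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\dist}{dist}

\title{The exact threshold for efficient fast-rate regret bounds under sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study online convex optimization against $s$-sparse parameters when the risk is $\mu$-strongly convex and $L$-smooth only on the coordinate subspaces of dimension $k\ge 2s$. Exhaustive search then always attains the fast rate $1/T$. We show that efficient algorithms attain it if $k/s$ is above $(L+\mu)^2/(4L\mu)$, and do not if $k/s$ is below. Above this threshold, one gradient and $\cO(d)$ operations per round give the rate $\tilde\cO(s/T)$, for adversarial and for stochastic data. Below it, improving on $1/\sqrt T$ requires $e^{\Omega(s)}$ evaluations of the losses, even with i.i.d.\ data and dense predictions, and is NP-hard when the losses are given as programs. In terms of the restricted isometry constant, the threshold is $\delta=\sqrt{1-s/k}$, where $\ell_1$-minimization is known to break down in compressed sensing. For general convex losses, every efficient method breaks down there.
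\end{abstract}

\maketitle

\section{Introduction}

A learner faces random convex losses $\ell_1,\dots,\ell_T:\R^d\to\R$, one at a time. Before $\ell_t$ is revealed, it selects $\hat\theta_{t-1}\in\R^d$ using the history $\mathcal F_{t-1}$. Following Gaillard and Wintenberger \cite{GW}, we compare it with a parameter $\theta$ in the unit $\ell_1$-ball $\cB_1$ through the average risk
\[
R_T(\theta):=\frac1T\sum_{t=1}^T\big(F_t(\hat\theta_{t-1})-F_t(\theta)\big),\qquad F_t:=\E[\,\ell_t\mid\mathcal F_{t-1}].
\]
For deterministic losses this is the average regret. Convexity alone gives the slow rate $\sqrt{\ln d/T}$ \cite{KW}. When $\theta$ is $s$-sparse, that is $\|\theta\|_0\le s$, one hopes for a rate of order $1/T$ that is still logarithmic in $d$. Exhaustive search delivers it as soon as the risks are curved between sparse vectors. Efficient algorithms have always needed more, and we determine exactly how much more.

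\medskip\noindent\textbf{Related work.}
Efficient fast rates were obtained under strong convexity or restricted forms of it in \cite{ANW}, and under strong convexity or a {\L}ojasiewicz inequality on the whole ball in \cite{GW}. For the necessity of restricted curvature conditions, \cite[Remark~3.1]{GW} points to Zhang, Wainwright and Jordan \cite{ZWJ14}. That lower bound concerns estimators with sparse output, whereas online algorithms usually predict dense vectors. Less is known about dense estimators. The slow rate is proved in \cite{ZWJ17} for least squares with a separable penalty. A gap between $s$ and $s^2$ samples is derived in \cite{BDT} from an average-case conjecture. The hardness result of \cite{FKK} applies to learners that read few features.

Sparse optimization commonly assumes $\mu$-strong convexity and $L$-smoothness on $k$-sparse vectors \cite{BRB}. With $\kappa=L/\mu$, thresholding methods compete with the best $s$-sparse vector when $k/s$ exceeds a multiple of $\kappa^2$ \cite{JTK} or of $\kappa$ \cite{LB,AS}. Axiotis and Sviridenko \cite{AS} conjectured that no polynomial-time method with sparse output lowers the exponent of $\kappa$. Lin, Mirrokni and Woodruff \cite{LMW} recently proved this for least squares, under a small-set expansion hypothesis.

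A sharp constant is known for $\ell_1$-minimization with linear measurements. Write $\mu=1-\delta$ and $L=1+\delta$. Cai and Zhang \cite{CZ} showed that it recovers all $s$-sparse vectors if $\delta<\sqrt{1-s/k}$, and may fail beyond. For $k=2s$ the counterexample is due to Davies and Gribonval \cite{DG}. These counterexamples do not rule out other algorithms.

\medskip\noindent\textbf{Contributions and outline of the paper.}
Our results compare $k/s$ with the Kantorovich ratio
\[
\omega:=\frac{(L+\mu)^2}{4L\mu}=\frac{(\kappa+1)^2}{4\kappa}=\frac1{1-\delta^2}.
\]
The inequality $k/s>\omega$ is the condition of Cai and Zhang. For $k=2s$ it reads $\kappa<3+2\sqrt2$.

Section~\ref{sec:single} treats one noiseless convex function. If $k/s>\omega$, its curvature extends from sparse vectors to a cone of dense directions, and $\ell_1$-penalization finds the sparse minimizer. If $k/s<\omega$, this minimizer can be hidden from every algorithm that makes subexponentially many queries.

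Section~\ref{sec:online} turns to learning. Exhaustive search has average risk $\tilde\cO(s^2/T)$ whatever $\kappa$ is.\footnote{The symbol $\lesssim$ hides universal constants. The symbol $\tilde\cO$ also hides logarithms and the dependence on the curvature and Lipschitz constants and on $k/s$.} The rate available to efficient learners jumps from $\tilde\cO(s/T)$ to $1/\sqrt T$ when $k/s$ falls below $\omega$. To our knowledge, no exact computational threshold was known for this problem. In short, we obtain
\begin{itemize}[label={-},leftmargin=15pt]
\item the exact threshold for finding a sparse minimizer of a convex function (Theorems~\ref{thm:recover} and~\ref{thm:hide});
\item a linear-time algorithm with a fast rate everywhere above it (Theorem~\ref{thm:fast});
\item a slow-rate lower bound everywhere below it, valid for dense predictions. It is unconditional in the query model (Theorem~\ref{thm:slow}) and holds under $\mathrm{NP}\ne\mathrm{RP}$ for explicit losses (Theorem~\ref{thm:np}).
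\end{itemize}

\section{A single noiseless function}\label{sec:single}

We assume $2\le 2s\le k\le d$ throughout. For $I\subseteq[d]:=\{1,\dots,d\}$, we write $\R^I$ for the vectors supported in $I$, $x_I$ for the projection of $x$ on $\R^I$, and $\one_I$ for the indicator vector of $I$.

\begin{definition}[sparse curvature]
The class $\cC_k(\mu,L)$ consists of the differentiable convex functions on $\R^d$ whose restriction to each $\R^I$ with $|I|=k$ is $\mu$-strongly convex and $L$-smooth for the Euclidean norm.
\end{definition}

Such a function may be flat on large sets of dense vectors.

\subsection{Recovery above the threshold}

Suppose that for some $\eps\in(0,1]$,
\begin{equation}\label{eq:above}
k\ge(1+\eps)^2\,\omega s .
\end{equation}
The next lemma bounds the function from below at every point, sparse or not. Controlling the support of a penalized minimizer through sparse curvature is an idea of Zhang and Huang \cite{ZH}; see \cite{McRae} for matrices. The version below does not need a quadratic function and gives the sharp constant.

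\begin{lemma}\label{lem:key}
Assume \eqref{eq:above}. Let $F\in\cC_k(\mu,L)$, $|S|=s$, $u\in\R^S$ and
\[
\phi(h):=F(u+h)-F(u)-\nabla F(u)^\top h .
\]
Let $\zeta=b\sigma+z$, where $\sigma\in\R^S$ has entries $\pm1$ on $S$ and $z\in\R^d$. If $0<\lambda\le b$ and $b+2\|z\|_2/\sqrt s<(1+\eps)\lambda$, then
\[
\zeta^\top h-\lambda\|h_{S^c}\|_1\le\phi(h)+\frac{\|\zeta\|_2^2}{2\mu}\qquad\text{for all }h\in\R^d .
\]
\end{lemma}

\begin{proof}
Let $\Phi(h)=\phi(h)-\zeta^\top h+\lambda\|h_{S^c}\|_1$ and $U=\{h:|\Supp(h)\cup S|\le k\}$. On the closed set $U$ we have $\phi(h)\ge\mu\|h\|_2^2/2$. So $\Phi$ has a minimizer $x$ over $U$, and $\Phi(x)\ge-\|\zeta\|_2^2/(2\mu)$. Put $I=\Supp(x)\cup S$.

Suppose that $|I|=k$. Stationarity on $\R^I$ gives
\[
v:=\nabla\phi(x)_I=b\sigma-\lambda\sign(x_{I\setminus S})+z_I .
\]
Hence $\|v\|_2\ge\lambda\sqrt k-\|z\|_2$ and $v^\top x\le\zeta^\top x$. Since $\nabla\phi(0)=0$, the co-coercivity inequality \cite[Theorem~2.1.12]{Nes} on $\R^I$ yields
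\[
\|v\|_2^2\le(L+\mu)v^\top x-L\mu\|x\|_2^2\le(L+\mu)\|\zeta\|_2\|x\|_2-L\mu\|x\|_2^2\le\omega\|\zeta\|_2^2 .
\]
As $\omega\ge1$, we get $\lambda\sqrt k\le\sqrt\omega\,(b\sqrt s+2\|z\|_2)<(1+\eps)\lambda\sqrt{\omega s}$, which contradicts \eqref{eq:above}.

Thus $|I|<k$, and $U$ contains every coordinate line through $x$. The function $\Phi$ is the sum of a differentiable convex function and a separable convex function. Its coordinatewise minimizer $x$ is therefore a global minimizer.
\end{proof}

\begin{theorem}\label{thm:recover}
Assume \eqref{eq:above} and let $F\in\cC_k(\mu,L)$ have an $s$-sparse minimizer $u$. If $\lambda>0$ and $F(\theta)+\lambda\|\theta\|_1\le F(u)+\lambda\|u\|_1+s\lambda^2/\mu$, then
\[
\|\theta-u\|_1\le\frac{8s\lambda}{\eps\mu}.
\]
\end{theorem}

\begin{proof}
Let $h=\theta-u$ and let $S$ be a set of size $s$ containing $\Supp(u)$. The assumption gives $\phi(h)\le\lambda(\|h_S\|_1-\|h_{S^c}\|_1)+s\lambda^2/\mu$. Apply Lemma~\ref{lem:key} with $z=0$, $\sigma^\top h=\|h_S\|_1$, $b=(1+\eps/4)\lambda$, and $(1-\eps/4)\lambda$ in place of $\lambda$. We obtain $\eps\lambda\|h\|_1/4\le2s\lambda^2/\mu$.
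\end{proof}

Finding $u$ thus reduces to solving a convex program approximately. For $F(\theta)=\|A(\theta-u)\|_2^2/2$, this recovers the sufficient condition of \cite{CZ}.

\subsection{Hiding the minimizer below the threshold}

A \emph{query} returns the value and the gradient at a point of $\R^d$. Algorithms may be adaptive and randomized, and may compute without limit between queries. In all lower bounds we fix constants $\kappa>1$ and $r$, and we take
\begin{equation}\label{eq:below}
L=1,\qquad\mu=1/\kappa,\qquad k=\lfloor rs\rfloor,\qquad\text{where}\quad 2\le r<\omega .
\end{equation}

\begin{theorem}\label{thm:hide}
Assume \eqref{eq:below}. There is $c=c(\kappa,r)>0$ with the following property. Let $s\ge1/c$ and $d\ge\kappa s$. For every algorithm making at most $e^{cs}$ queries, some $F\in\cC_k(\mu,L)$ has an $s$-sparse minimizer $u\ne0$, has no other $k$-sparse minimizer, and is such that with probability at least $1/2$ the output $\theta$ satisfies
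\[
\|\theta-u\|_2\ge\frac{\|u\|_2}2
\qquad\text{and, if $\theta$ is $k$-sparse,}\qquad
F(\theta)-F(u)\ge\frac{\|u\|_2^2}{8\kappa}.
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Let $u$ be the indicator of a random $s$-subset of about $(\kappa+1)s/2$ coordinates, and let $\bar u=\E u$. The squared distance to the line through $u$ and $\bar u$ is the extremal example of \cite{DG,CZ}. It has the right curvature, but its gradients reveal $u$. We replace the line by the convex hull of $u$ and a small ball around $\bar u$. On sparse vectors this barely changes the curvature. A query now sees only the ball, unless it is correlated with $u-\bar u$, which is exponentially unlikely. Appendices~\ref{app:hard} and~\ref{app:hide} give the full argument.
\end{proof}

The construction combines the symmetry-gap method from submodular optimization \cite{Von} with the classical device of hiding a spike on a ball \cite{Bri}. The hard function is $1$-smooth on all of $\R^d$, and the proof also covers queries of higher derivatives.

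\section{Online learning in the unit $\ell_1$-ball}\label{sec:online}

Theorem~\ref{thm:hide} does not yet limit prediction, since the hard function has dense minimizers that are easy to find. This section shows that noise turns it into a gap between rates. We make two assumptions.
\begin{enumerate}[label={(A\arabic*)}]
\item\label{a1} \emph{Bounded gradients:} each $\ell_t$ is convex, and its subgradients on $\cB_1$ satisfy $\|\nabla\ell_t\|_\infty\le G$.
\item\label{a2} \emph{Sparse curvature of the risks:} almost surely, $F_t\in\cC_k(\mu,L)$ for all $t$.
\end{enumerate}
Comparing the gradients at $e_1$ and $-e_1$ shows that $\mu\le G$.

\subsection{Warmup: fast rate by exhaustive search}

Let $\Theta_0$ be a $(1/T)$-net in $\ell_1$-norm of the $s$-sparse vectors of $\cB_1$, made of at most $(3dT)^s$ such vectors. Let $\pi_t(\theta)\propto\exp(-\eta\sum_{i<t}\ell_i(\theta))$ be the exponential weights on $\Theta_0$, with $\eta=\mu/(8sG^2)$.

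\begin{proposition}\label{prop:search}
Under \ref{a1} and \ref{a2}, predicting the mean of $\pi_t$ ensures, for every $s$-sparse $\theta\in\cB_1$,
\[
\E R_T(\theta)\le\frac{8G^2s^2\ln(3dT)}{\mu T}+\frac GT .
\]
\end{proposition}

\begin{proof}
Let $\E_\pi$ denote the average over independent $X,X'\sim\pi_t$, and let $V_t=\E_\pi\|X-X'\|_2^2$. By Jensen's inequality and because $k\ge2s$,
\[
F_t(\hat\theta_{t-1})\le\E_\pi F_t\Big(\frac{X+X'}2\Big)\le\E_\pi F_t(X)-\frac\mu8V_t .
\]
The variance of $\ell_t(X)$ under $\pi_t$ is at most $\frac12G^2\E_\pi\|X-X'\|_1^2\le sG^2V_t$. Since $2\eta G\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$,
\[
m_t:=-\frac1\eta\ln\E_\pi e^{-\eta\ell_t(X)}\ge\E_\pi\ell_t(X)-\frac\mu8V_t .
\]
So $F_t(\hat\theta_{t-1})\le\E[m_t\mid\mathcal F_{t-1}]$. By telescoping, $\sum_tm_t\le\sum_t\ell_t(\theta')+\eta^{-1}\ln|\Theta_0|$ for each $\theta'\in\Theta_0$. Take $\theta'$ within $1/T$ of $\theta$.
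\end{proof}

The bound does not involve $L$. The lower bounds below are therefore due to computation alone.

\subsection{Fast-rate sparsity regret bound above the threshold}

Lemma~\ref{lem:key} implies a form of the compatibility condition of the Lasso \cite{GB} around every sparse vector, whether or not it is a minimizer.

\begin{lemma}\label{lem:compat}
Assume \eqref{eq:above}. Let $F\in\cC_k(\mu,L)$, $|S|=s$, $u\in\R^S$, $\theta\in\R^d$ and $h=\theta-u$. Then $D:=F(u)-F(\theta)+\nabla F(\theta)^\top h$ satisfies
\[
\|h_S\|_1-\Big(1-\frac\eps3\Big)\|h_{S^c}\|_1\le\frac{12}\eps\sqrt{\frac{\kappa sD}\mu}.
\]
\end{lemma}

Algorithm~\ref{alg} exploits this inequality with known tools. As in \cite{GW}, each session aggregates the corners of a ball and the average of the previous session. As in \cite{ANW}, it uses a decreasing $\ell_1$-penalty. The weights follow the D-Prod rule of \cite{EKMW}, which loses almost nothing against one distinguished expert. The constraint is handled as in \cite{CO}.

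\begin{algorithm}[ht]
\caption{Penalized Prod with restarts}\label{alg}
\textbf{Inputs:} $T$, $G$ and $\eps\in(0,1]$.\\
\textbf{Initialization:} $\Lambda=\ln(2dT)$, $\mathcal V=\{\pm2e_1,\dots,\pm2e_d\}$, and for $j\ge0$
\[
T_j=2^j\lceil160^2\Lambda/\eps^2\rceil,\qquad\lambda_j=2^{-j/2}G,\qquad\eta_j=\sqrt{\Lambda/T_j}\,/(9G).
\]
For each session $j=0,1,\dots$ of $T_j$ rounds (the last one stops at time $T$):
\begin{itemize}[label={--},leftmargin=15pt,rightmargin=20pt]
\item let $a_j$ be the average prediction of session $j-1$, with $a_0=0$;
\item set $w_v=1/(2dT)$ for all $v\in\mathcal V$;
\item at each round $t$ of the session, compute
\[
y_t=\frac{a_j+\sum_vw_vv}{1+\sum_vw_v}\qquad\text{and predict}\qquad\hat\theta_{t-1}=\frac{y_t}{\max\{1,\|y_t\|_1\}},
\]
then observe $g_t=\nabla\ell_t(\hat\theta_{t-1})$ and update
\[
\tilde g_t=g_t+\big(\lambda_j+G\,\one_{\|y_t\|_1>1}\big)\sign(y_t),\qquad
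w_v\leftarrow w_v\big(1+\eta_j\tilde g_t^\top(a_j-v)\big).
\]
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Assume \ref{a1}, \ref{a2} and \eqref{eq:above}. For every $s$-sparse $\theta\in\cB_1$, Algorithm~\ref{alg} satisfies
\[
\E R_T(\theta)\lesssim\frac{\kappa\,G^2s\ln(2dT)\ln(2T)}{\eps^4\mu T}.
\]
For deterministic losses the bound holds without the expectation.
\end{theorem}

Both proofs are in Appendix~\ref{app:proofs}. The algorithm uses one gradient and $\cO(d)$ operations per round. It needs the margin $\eps$, but not $s$, $k$, $\mu$ or $L$.

\subsection{Slow-rate lower bound below the threshold}

The learner may now query any past loss at any point, and may predict any vector of $\R^d$. It has no other access to the losses.

\begin{theorem}\label{thm:slow}
Assume \eqref{eq:below}. There is $c=c(\kappa,r)>0$ with the following property. Let $s\ge1/c$, $d\ge\kappa s$, $T\ge s^2$ and $s/\sqrt T\le\nu\le1$. For every learner making at most $e^{cs}$ queries, there are i.i.d.\ losses in $\cC_k(\mu,L)$, satisfying \ref{a1} with $G=3$, such that
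\begin{itemize}[label={-},leftmargin=15pt]
\item the risk is $\nu$-strongly convex on $\R^d$, and its minimizer $u$ is $s$-sparse with $\|u\|_1\le1/2$;
\item the learner suffers $\E R_T(u)\ge c\,s/(\nu T)$.
\end{itemize}
In particular, the choice $\nu=s/\sqrt T$ gives $\E R_T(u)\ge c/\sqrt T$.
\end{theorem}

Appendix~\ref{app:slow} contains the proof. Below the threshold, an efficient learner thus gains at most a factor of order $\sqrt{\ln d}$ from sparse curvature, while exhaustive search has risk $\tilde\cO(s^2/T)$ on the same losses.

The theorem also bears on the remark of \cite{GW} discussed in the introduction. The hard losses satisfy the assumptions of \cite[Theorem~3.4]{GW} with $\beta=1$ and curvature constants of order $\nu$, so their algorithm SABOA has risk $\tilde\cO(s/(\nu T))$. The factor $1/\nu$ is absent from Proposition~\ref{prop:search}. Yet no efficient learner, sparse or dense, can remove it.

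\subsection{Slow-rate lower bound for explicit losses}

The obstacle remains when the learner can inspect the losses. We call the losses \emph{explicit} if each is handed to the learner as a program of size polynomial in $d$ and $\ln T$. The program evaluates the loss and its gradient at any rational point, to any number of digits, in polynomial time.

\begin{theorem}\label{thm:np}
Assume \eqref{eq:below} and fix $C,\xi>0$. Suppose that a randomized learner running in time polynomial in $d$ and $T$ guarantees
\[
\E R_T(u)\le d^{\,C}\,T^{-1/2-\xi}
\]
for all $s,d,T$ and all explicit i.i.d.\ losses that satisfy \ref{a1} with $G=3$ and \ref{a2}, and whose risk has an $s$-sparse minimizer $u\in\cB_1$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}[Sketch of proof]
We follow the method of Dobzinski and Vondr\'ak \cite{DV}. The support of $u$ encodes the unique solution of a Boolean formula. A point at which the loss depends on $u$ is correlated with $u$, so the program can recover $u$ there by list decoding. The reduction must also generate the noise without knowing $u$. We let one coordinate of $u$ carry one bit of the solution, and give the noise a bias of order $1/\sqrt T$ towards that bit. Fair coins simulate this noise, yet a learner that beats the slow rate must output the bit. See Appendix~\ref{app:np}.
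\end{proof}

\section*{Conclusion}

Under sparse curvature, fast rates are always statistically possible. They are efficiently attainable when $k/s>(L+\mu)^2/(4L\mu)$, where an $\ell_1$-penalty suffices, and not when the inequality is reversed. Our lower bounds use losses that are not quadratic and have little or no curvature at some dense points. They do not cover least squares, which $d+1$ gradient queries determine entirely. Locating the threshold for that loss remains open.

\appendix

\section{Properties of the hard function}\label{app:hard}

In this appendix $\|\cdot\|$ is the Euclidean norm. Let $u\ne\bar u$ in $\R^d$, $h=u-\bar u$, $R=\|h\|$ and $\tau\in(0,1)$. Let $B$ be the closed ball with center $\bar u$ and radius $\tau R$, and let $K$ be the convex hull of $B\cup\{u\}$. Define
\[
f_u(x):=\tfrac12\dist(x,K)^2\qquad\text{and}\qquad f_B(x):=\tfrac12\dist(x,B)^2 .
\]
Let $\Pi$ be the projection on $K$. We use the standard facts that $f_u$ is convex, that $\nabla f_u(x)=x-\Pi x$, that $\Pi$ and $\nabla f_u$ are $1$-Lipschitz, and that
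\begin{equation}\label{eq:firm}
\|\Pi x-\Pi y\|^2\le(\Pi x-\Pi y)^\top(x-y).
\end{equation}

\subsection{Curvature on sparse vectors}

\begin{lemma}\label{lem:curv}
Suppose that $n>k$ coordinates satisfy $u_i\ge0$, $\bar u_i\ge a$ and $|h_i|\ge a$. Let $0<\gamma\le a\sqrt{n-k}/R$ and $\tau\le\gamma/4$ with $\gamma^2>10\tau/\gamma$. Then $f_u\in\cC_k(\gamma^2-10\tau/\gamma,1)$. Moreover, every $k$-sparse $x$ satisfies $f_B(x)\ge(\gamma-\tau)^2R^2/2$, and $f_u(x)>0$ unless $x=u$.
\end{lemma}

\begin{proof}
Note that $\gamma\le1$. The set $K$ is the union over $\sigma\in[0,1]$ of the balls $B_\sigma$ with center $u-\sigma h$ and radius $\sigma\tau R$. This center has $n$ coordinates of size at least $\sigma a$. So every $k$-sparse $x$ satisfies
\[
\|x-(u-\sigma h)\|\ge\sigma\gamma R .
\]
The case $\sigma=1$ gives the bound on $f_B$. The inequality also shows that $x\notin K$ unless $x=u$.

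Let $x\ne u$ be $k$-sparse, and choose $\sigma_x$ with $\Pi x\in B_{\sigma_x}$. Then $\Pi x$ is also the projection of $x$ on that ball. With $n_x=\nabla f_u(x)/\|\nabla f_u(x)\|$, this gives
\[
\Pi x=u-\sigma_xh+\sigma_x\tau R\,n_x,\qquad\|\nabla f_u(x)\|\ge\sigma_x(\gamma-\tau)R .
\]
Now take $x,y\in\R^I\setminus\{u\}$ with $|I|=k$. Put $\Delta=\|x-y\|$ and $v=\Pi x-\Pi y$. Then
\[
v=-(\sigma_x-\sigma_y)h+e,\qquad e=\tau R\big(\sigma_x(n_x-n_y)+(\sigma_x-\sigma_y)n_y\big).
\]
We have $\|n_x-n_y\|\le2\Delta/\|\nabla f_u(x)\|$ and $R|\sigma_x-\sigma_y|\le\Delta+\|e\|$. Hence
\[
\|e\|\le\frac{2\tau}{\gamma-\tau}\Delta+\tau(\Delta+\|e\|),\qquad\text{so that}\qquad\|e\|\le\frac{5\tau}\gamma\Delta .
\]
Write $v=\alpha h/R+e'$ with $e'\perp h$, so that $\|e'\|\le\|e\|$. Since $\|h_{I^c}\|\ge\gamma R$, we have $|h^\top(x-y)|\le\sqrt{1-\gamma^2}\,R\Delta$. By \eqref{eq:firm},
\[
v^\top(x-y)\le2v^\top(x-y)-\|v\|^2\le2|\alpha|\sqrt{1-\gamma^2}\,\Delta-\alpha^2+2\|e\|\Delta\le\Big(1-\gamma^2+\frac{10\tau}\gamma\Big)\Delta^2 .
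\]
Therefore $(\nabla f_u(x)-\nabla f_u(y))^\top(x-y)\ge(\gamma^2-10\tau/\gamma)\Delta^2$. By continuity this holds on all of $\R^I$.
\end{proof}

\subsection{What a query can see}

We say that $x$ \emph{exposes} $u$ if $(x-\bar u)^\top h\ge\tau R\|x-\bar u\|>0$.

\begin{lemma}\label{lem:blind}
If $x$ does not expose $u$, then $f_u=f_B$ on a neighborhood of $x$, and $\|x-u\|^2\ge(1-\tau^2)R^2$.
\end{lemma}

\begin{proof}
Both functions vanish on $B$. If $x\notin B$, let $w=(x-\bar u)/\|x-\bar u\|$. The half-space $\{y:w^\top(y-\bar u)\le\tau R\}$ contains $B$ and $u$, hence $K$. Its closest point to $x$ lies in $B$, so $f_u(x)=f_B(x)$. The equality extends to a neighborhood because the non-exposing points other than $\bar u$ form an open set, and $\bar u$ is interior to $B$. Finally,
\[
\|x-u\|^2\ge\|x-\bar u\|^2-2\tau R\|x-\bar u\|+R^2\ge(1-\tau^2)R^2.\qedhere
\]
\end{proof}

\subsection{The random instance}\label{app:instance}

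Assume \eqref{eq:below}. Let $p_0=2/(\kappa+1)$, which is less than $1/2$ because $\omega>2$. Let $\Gamma(p)=p(1-rp)/(1-p)$. Since $r<\omega$,
\[
\Gamma(p_0)>\frac{p_0(1-\omega p_0)}{1-p_0}=\frac2{\kappa-1}\cdot\frac{\kappa-1}{2\kappa}=\frac1\kappa .
\]
This is where the threshold enters. We can thus fix positive rationals $\gamma$ and $\tau$, depending only on $\kappa$ and $r$, with
\begin{equation}\label{eq:constants}
\gamma^2<\Gamma(p_0),\qquad\tau\le\gamma/4,\qquad\gamma^2-10\tau/\gamma>1/\kappa .
\end{equation}
Let $n=\lceil s/p_0\rceil\le\kappa s\le d$ and $p=s/n$. Given $\rho>0$, draw $S$ uniformly among the $s$-subsets of $[n]$ and set
\[
u=\rho\one_S,\qquad\bar u=\rho p\one_{[n]} .
\]
Then $R^2=\rho^2s(1-p)\ge\|u\|^2/2$, and $f_B$ does not depend on $S$.

\begin{lemma}\label{lem:instance}
If $s$ is large enough in terms of $\kappa$ and $r$, then:
\begin{enumerate}[label={(\roman*)}]
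\item Lemma~\ref{lem:curv} applies, and $f_u\in\cC_k(1/\kappa,1)$;
\item a fixed $x\in\R^d$ exposes $u$ with probability at most $(n+1)e^{-\tau^2s}$;
\item if $x$ does not expose $u$, then $\|x-u\|\ge\|u\|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $a=\rho p$, which is allowed since $p\le1/2$. Then $a^2(n-k)/R^2=p(1-pk/s)/(1-p)$ tends to $\Gamma(p_0)>\gamma^2$ as $s\to\infty$.

(ii) We may assume $x\ne\bar u$. With $w=(x-\bar u)/\|x-\bar u\|$, exposure means that $w^\top(\one_S-p\one_{[n]})\ge\tau\sqrt{s(1-p)}$. Suppose first that each $i\in[n]$ belongs to $S$ independently with probability $p$. By Hoeffding's inequality, exposure then has probability at most $e^{-2\tau^2s(1-p)}\le e^{-\tau^2s}$. In that model $s$ is the most likely value of $|S|$, so conditioning on $|S|=s$ costs a factor of at most $n+1$.

(iii) This follows from Lemma~\ref{lem:blind}, since $\tau\le1/4$.
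\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:hide}}\label{app:hide}

Take $F=f_u$ as in Appendix~\ref{app:instance}, with $\rho=1$, and let $c\le\tau^2/4$. Call \emph{blind run} the execution of the algorithm on $f_B$, stopped after $e^{cs}$ queries. Its queries and its output are independent of $S$. By Lemma~\ref{lem:instance}(ii), one of them exposes $u$ with probability at most
\begin{equation}\label{eq:union}
(e^{cs}+1)(n+1)e^{-\tau^2s}\le2(n+1)e^{-3\tau^2s/4},
\end{equation}
which is below $1/2$ for large $s$. By averaging, the same bound holds for some fixed $S$.

If no such point exposes $u$, then Lemma~\ref{lem:blind} and an induction on the queries show that the run on $f_u$, with the same random bits, equals the blind run. Its output $\theta$ then satisfies $\|\theta-u\|_2\ge\|u\|_2/2$. If $\theta$ is $k$-sparse, Lemma~\ref{lem:curv} gives
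\[
f_u(\theta)=f_B(\theta)\ge\frac9{32}\gamma^2R^2\ge\frac{\|u\|_2^2}{8\kappa}.
\]
The same lemma shows that $u$ is the only $k$-sparse minimizer. \qed

\subsection{Proof of Lemma~\ref{lem:compat}}

Define $\phi$ as in Lemma~\ref{lem:key} and let $g=\nabla\phi(h)$. By convexity,
\[
D=g^\top h-\phi(h)=\max_x\{g^\top x-\phi(x)\}.
\]
Let $J$ consist of $S$ and of the $k-s$ coordinates outside $S$ where $|g_i|$ is largest. Smoothness on $\R^J$ and the choice $x=g_J/L$ give $\|g_J\|_2^2\le2LD$. Fix any $m>\sqrt{2LD/s}$. Then $\|g_J\|_2<m\sqrt s$, and $\|g_{J^c}\|_\infty\le m$ because $k-s\ge s$.

Take $z=g_J$, $\lambda=7m/\eps$, $b=\lambda+5m$, and $\sigma$ such that $\sigma^\top h=\|h_S\|_1$. Lemma~\ref{lem:key} applies because $b+2m=(1+\eps)\lambda$. Moreover,
\[
z^\top h-\phi(h)=D-g_{J^c}^\top h\ge-m\|h_{S^c}\|_1 .
\]
Hence
\[
b\|h_S\|_1-(\lambda+m)\|h_{S^c}\|_1\le\frac{s(b+m)^2}{2\mu}.
\]
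We divide by $b$ and use
\[
\frac{\lambda+m}b=\frac{7+\eps}{7+5\eps}\le1-\frac\eps3,\qquad\frac{(b+m)^2}{2b}\le\frac{b+3m}2\le\frac{8m}\eps .
\]
Letting $m$ decrease to $\sqrt{2LD/s}$ completes the proof, since $8\sqrt2\le12$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}

Denote the comparator by $u$. Let $S\supseteq\Supp(u)$ have size $s$, and put $h_t=\hat\theta_{t-1}-u$.

\emph{Step 1 (one session).} Sums in this step run over session $j$, and we drop the index $j$ from $a_j$ and $\eta_j$. We have $\|\tilde g_t\|_\infty\le3G$ and $\|a-v\|_1\le3$ for $v\in\mathcal V$. So $|\eta\tilde g_t^\top(a-v)|\le\sqrt{\Lambda/T_j}\le1/2$. The total weight $1+\sum_vw_v$ starts at $1+1/T$ and is multiplied by $1+\eta\tilde g_t^\top(a-y_t)$ at round $t$. Its final value $W$ thus satisfies
\[
\ln W\le\frac1T+\eta\sum_t\tilde g_t^\top(a-y_t).
\]
On the other hand, $W\ge1$ and $W\ge w_v$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
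\[
\ln W\ge0\qquad\text{and}\qquad\ln W\ge\eta\sum_t\tilde g_t^\top(a-v)-2\Lambda .
\]
By linearity, the second bound holds whenever $\|v\|_1\le2$. If $u\ne a$, the point $v=u+(u-a)/\|u-a\|_1$ has this property, and $a-u=\vartheta(a-v)$ with $0\le\vartheta\le\min\{1,\|u-a\|_1\}$. This is the decomposition behind the averaging accelerability of \cite{GW}. If $u=a$, take $\vartheta=0$. Mixing the two lower bounds with weights $1-\vartheta$ and $\vartheta$ gives
\begin{equation}\label{eq:session}
\sum_t\tilde g_t^\top(y_t-u)\le\frac1{T\eta_j}+18G\sqrt{\Lambda T_j}\,\|u-a_j\|_1 .
\end{equation}

\emph{Step 2 (summing the sessions).} Let $j(t)$ be the session of round $t$. We have $g_t^\top(\hat\theta_{t-1}-y_t)\le G(\|y_t\|_1-1)_+$ and $\sign(y_t)^\top(y_t-u)\ge\|y_t\|_1-\|u\|_1$. Since $\|u\|_1\le1$ and $\|\hat\theta_{t-1}\|_1\le\|y_t\|_1$, it follows that
\[
g_t^\top h_t+\lambda_{j(t)}\big(\|\hat\theta_{t-1}\|_1-\|u\|_1\big)\le\tilde g_t^\top(y_t-u).
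\]
For $j\ge1$, the distance $\|u-a_j\|_1$ is at most the average of $\|h_t\|_1$ over session $j-1$. Furthermore,
\[
\frac{18G\sqrt{\Lambda T_j}}{T_{j-1}}=18\sqrt2\,\lambda_{j-1}\sqrt{\frac\Lambda{T_0}}\le\frac\eps6\lambda_{j-1}.
\]
The remaining terms of \eqref{eq:session} add up to at most $E:=18G\sqrt{\Lambda T_0}+\sum_j1/(T\eta_j)$. Every session that starts has $T_j\le T+T_0$, so $E\lesssim G\Lambda/\eps$. Therefore
\begin{equation}\label{eq:linear}
\sum_{t=1}^Tg_t^\top h_t\le E+\sum_{t=1}^T\lambda_{j(t)}\Big[\frac\eps6\|h_t\|_1+\|u\|_1-\|\hat\theta_{t-1}\|_1\Big].
\end{equation}

\emph{Step 3 (curvature).} Let $D_t=F_t(u)-F_t(\hat\theta_{t-1})+\nabla F_t(\hat\theta_{t-1})^\top h_t$. We use the inequalities $\|u\|_1-\|\hat\theta_{t-1}\|_1\le\|(h_t)_S\|_1-\|(h_t)_{S^c}\|_1$ and $(1+\eps/6)(1-\eps/3)\le1-\eps/6$, and then Lemma~\ref{lem:compat}. The bracket in \eqref{eq:linear} is at most
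\[
\Big(1+\frac\eps6\Big)\Big(\|(h_t)_S\|_1-\Big(1-\frac\eps3\Big)\|(h_t)_{S^c}\|_1\Big)\le\frac{14}\eps\sqrt{\frac{\kappa sD_t}\mu}.
\]
By Young's inequality, and because there are at most $\log_2(2T)$ sessions,
\[
\sum_{t=1}^T(g_t^\top h_t-D_t)\le E+\frac{49\kappa s}{\eps^2\mu}\sum_{t=1}^T\lambda_{j(t)}^2\le E+\frac{49\kappa s}{\eps^2\mu}G^2T_0\log_2(2T).
\]
The conditional mean of $g_t$ is a subgradient of $F_t$ at $\hat\theta_{t-1}$, so it equals $\nabla F_t(\hat\theta_{t-1})$. The left-hand side thus has expectation $T\,\E R_T(u)$, and it equals $TR_T(u)$ for deterministic losses. The term $E$ is absorbed because $\mu\le G$. \qed

\subsection{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

Use the instance of Appendix~\ref{app:instance} with $\rho=\tau/(2\nu\sqrt T)$, so that $\|u\|_1=s\rho\le1/2$. Given $S$, let $Z_1,\dots,Z_T\in\{\pm1\}^d$ have independent entries with $\E Z_t=\nu u$, and let
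\[
\ell_t(\theta)=(1-\nu)f_u(\theta)+\frac\nu2\|\theta\|_2^2-Z_t^\top\theta .
\]
Each loss belongs to $\cC_k(1/\kappa,1)$. On $\cB_1$ we have $\|\nabla f_u(\theta)\|_2\le\|\theta-u\|_2\le2$, so \ref{a1} holds with $G=3$. Up to a constant, the risk is $(1-\nu)f_u(\theta)+\frac\nu2\|\theta-u\|_2^2$. It is $\nu$-strongly convex with minimizer $u$. By Jensen's inequality, the average prediction $\bar\theta$ satisfies
\[
R_T(u)\ge\frac\nu2\|\bar\theta-u\|_2^2 .
\]

Define the blind run by replacing $f_u$ with $f_B$ in the losses. It depends only on $Z_1,\dots,Z_T$ and on the random bits of the learner. Let $\mathcal E$ be the event that one of its queries, or its average prediction, exposes $u$. Let $P$ be the joint law of $S$, the noise and the random bits. Let $P_0$ be the same law with the noise replaced by fair signs independent of $S$. For $c\le\tau^2/4$, the probability $P_0(\mathcal E)$ is bounded by \eqref{eq:union}. Moreover,
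\[
\E_{P_0}\Big[\Big(\frac{dP}{dP_0}\Big)^2\Big]=(1+\nu^2\rho^2)^{sT}\le e^{\tau^2s/4}.
\]
The Cauchy--Schwarz inequality gives $P(\mathcal E)^2\le2(n+1)e^{-\tau^2s/2}\le1/4$ for large $s$.

Outside $\mathcal E$, the true run equals the blind run. Lemma~\ref{lem:instance}(iii) then yields $R_T(u)\ge\nu s\rho^2/8=\tau^2s/(32\nu T)$. Since $R_T(u)\ge0$ always, some fixed $S$ satisfies $\E R_T(u)\ge\tau^2s/(64\nu T)$. \qed

\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}

We rely on two published results.
\begin{itemize}[label={-},leftmargin=15pt]
\item If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every uniquely satisfiable Boolean formula, then $\mathrm{NP}=\mathrm{RP}$ \cite{VV}.
\item For every fixed $\alpha>0$ there is a polynomial-time encoding $\mathsf C:\{0,1\}^m\to\{\pm1\}^N$, with $m\le N\le\mathrm{poly}(m)$, and a polynomial-time decoder that lists all messages whose codeword agrees with a given word in at least $(1/2+\alpha)N$ positions \cite{GS}.
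\end{itemize}
We may assume that the entries of each codeword sum to zero. It suffices to append the negated codeword and to decode each half separately.

With the constants of \eqref{eq:constants}, fix an integer $q$ and a set $A\subset\{\pm1\}^q$ whose density $p=|A|/2^q$ is so close to $p_0$ that $p\le1/2$ and $\Gamma(p)>\gamma^2$. Put $\beta=2^{-q-1}\tau\sqrt p$ and $\alpha=\beta^2/16$.

\emph{Step 1 (the instance).} Let a formula on $m$ variables have the unique solution $z$, where we may assume that $m$ is large. Fix an index $j\in[m]$. Identify $[n]$ with $[N]^q$, and set
\[
S=\big\{(i_1,\dots,i_q):(\mathsf C(z)_{i_1},\dots,\mathsf C(z)_{i_q})\in A\big\}.
\]
Since the codeword is balanced, $|S|=pn$. Let $d=n+1$, $s=pn+1$ and
\[
u=\frac1s\big(\one_S+(-1)^{z_j}e_d\big),\qquad\bar u=\frac ps\one_{[n]} .
\]
Then $\|u\|_1=1$, and $R^2=(np(1-p)+1)/s^2$ does not depend on $z$. With $a=p/s$, the ratio $a^2(n-k)/R^2$ tends to $\Gamma(p)$ as $m\to\infty$. So Lemma~\ref{lem:curv} applies.

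\emph{Step 2 (evaluating $f_u$ without knowing $z$).} On input $\theta$, the program goes through all axis-parallel lines of $[N]^q$. On each line it forms the at most $N+1$ words $(2\cdot\one_{\theta_i>x}-1)_i$, $x\in\R$, and their negatives. It decodes each word and tests the listed messages against the formula. If it finds $z$, it knows $u$, and projecting on $K$ is an elementary computation in a plane. Otherwise it evaluates $f_B$. By Lemma~\ref{lem:blind}, the program is correct provided that it finds $z$ whenever $\theta$ exposes $u$.

Suppose then that $\theta$ exposes $u$. Let $w$ consist of the first $n$ coordinates of $(\theta-\bar u)/\|\theta-\bar u\|_2$. For large $m$,
\[
w^\top(\one_S-p\one_{[n]})\ge\tau\sqrt{np(1-p)}-1\ge\frac\tau2\sqrt{np}.
\]
The Fourier expansion of the indicator of $A$ writes $\one_S-p\one_{[n]}$ as a combination, with coefficients in $[-1,1]$, of the vectors
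\[
\chi_J(i_1,\dots,i_q)=\prod_{l\in J}\mathsf C(z)_{i_l},\qquad\emptyset\ne J\subseteq[q].
\]
So $|w^\top\chi_J|\ge\beta\sqrt n$ for some $J$. Pick $l\in J$. On each of the $n/N$ lines in direction $l$, the vector $\chi_J$ equals $\pm\mathsf C(z)$. The Euclidean norms of the restrictions of $w$ to these lines sum to at most $\sqrt{n/N}$. Hence some restriction is nonzero and, once normalized to a unit vector $v\in\R^N$, satisfies $|v^\top\mathsf C(z)|\ge\beta\sqrt N$.

Let $\psi(x)=\sum_{i:v_i>x}\mathsf C(z)_i$ and $M=\max_x|\psi(x)|$. Because the codeword is balanced and $\|v\|_2=1$, we have $v^\top\mathsf C(z)=\int_\R\psi(x)\,dx$ and $|\psi(x)|\le x^{-2}$. Thus
\[
\beta\sqrt N\le\int_\R\min\{M,x^{-2}\}\,dx=4\sqrt M,
\]
that is, $M\ge\alpha N$. At a maximizing $x$, the word $(2\cdot\one_{v_i>x}-1)_i$ or its negative agrees with $\mathsf C(z)$ in $N/2+M$ positions. The program examines this word, since $\bar u$ is constant on the line. So it finds $z$.

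\emph{Step 3 (reading the bit $z_j$).} Let $T$ be a perfect square and $\nu=s/(10\sqrt T)$. Consider the losses
\[
\ell_t(\theta)=(1-\nu)f_u(\theta)+\frac\nu2\theta_d^2-Z_t\theta_d,
\]
where the $Z_t$ are i.i.d.\ signs with mean $\nu u_d=\pm1/(10\sqrt T)$. Choose $T$ polynomial in $d$ and so large that
\[
(1-\nu)(\gamma^2-10\tau/\gamma)\ge1/\kappa\qquad\text{and}\qquad20s\,d^{\,C}T^{-\xi}\le1/10 .
\]
These losses satisfy \ref{a1} with $G=3$ and \ref{a2}. By Step 2 they are explicit, and their programs can be written from the formula, $j$, $T$ and $Z_t$.

The risk is minimized at $u$, and the excess risk of $\theta$ is at least $\frac\nu2(\theta_d-u_d)^2$. Let $\bar\theta$ be the average prediction. If $\sign(\bar\theta_d)\ne(-1)^{z_j}$, then
\[
R_T(u)\ge\frac\nu{2s^2}=\frac1{20s\sqrt T}.
\]
By Markov's inequality and the assumed guarantee, this has probability at most $1/10$.

The reduction runs the learner with fair signs $Z_t$ instead. The $\chi^2$-divergence between the two laws of $(Z_1,\dots,Z_T)$ is at most $e^{1/100}-1$, so their total variation distance is below $1/10$. Hence $\sign(\bar\theta_d)$ reveals $z_j$ with probability at least $4/5$. For each $j$, we take the majority over $\cO(\ln m)$ independent runs. This finds $z$ in polynomial time with probability at least $1/2$, so $\mathrm{NP}=\mathrm{RP}$. \qed

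\end{document}
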